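# Convex Variational Inference with Guaranteed Accuracy for All Log-Concave Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a convex variational relaxation that lower-bounds the log partition function of any generalized linear model with log-concave sites. It keeps the log-determinant coupling of the relaxation of Nickisch and Seeger (2009), but the sites need not be super-Gaussian, smooth, or positive. Our bound is always at least as tight as theirs and as the Gaussian Kullback–Leibler bound, both of which can be arbitrarily loose with one variable and one site. With $n$ variables and $q$ sites, our error is at most $\frac n2\log\log(e+q/n)+2n$ for all data, and no bound of the same form has a smaller leading term. For sparse linear models with $m\le n$ measurements, the error is at most $\frac m2\log(n/m)+3m$, and the posterior marginals are recovered on average as $m/n\to0$.

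## 1. Introduction

Variational methods turn Bayesian integration into optimization. Ideally, the resulting problem is convex and its optimum is close to the integral. Nickisch and Seeger (2009) proved convexity for a widely used relaxation, provided the sites are log-concave, super-Gaussian and sufficiently smooth. Challis and Barber (2013) proved it for the tighter Gaussian Kullback–Leibler (KL) bound. Neither result controls the error, and neither relaxation is finite in the presence of a hard constraint.

We strengthen the theorem of Nickisch and Seeger by replacing their site terms with smaller ones, which exist for every log-concave site. The relaxation remains a lower bound, it is convex in logarithmic width parameters, and its error is bounded in terms of the dimensions of the model alone. The idea is to give each site its own non-Gaussian marginal and to charge it for the entropy lost. These marginals need not be consistent with each other. An inequality of Gaussian correlation type shows that the result is nevertheless a lower bound.

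Section 2 introduces the relaxation and states its convexity and accuracy. Section 3 treats posterior marginals in sparse models. Earlier work is reviewed in Section 4, and Section 5 compares the bounds on two examples. All proofs are collected in the Appendix.

## 2. Convex Inference for Log-Concave Models

We consider posteriors over $\mathbf u\in\mathbb R^n$ of the form

$$P(\mathbf u)=Z^{-1}e^{-\|\mathbf y-\mathbf{Xu}\|^2/2}\prod_{i=1}^q t_i(s_i),\qquad \mathbf s=\mathbf{Bu},$$

where the noise variance is scaled to one and the rows $\mathbf b_i^\top$ of $\mathbf B$ are nonzero. A site is *log-concave* if $\rho_i:=-\log t_i:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous. Examples are Laplace, Bernoulli, probit and Poisson sites, and indicators of intervals. The model is log-concave if all its sites are and $0<Z<\infty$. In this case,

$$\mathbf A:=\mathbf X^\top\mathbf X+\mathbf B^\top(\operatorname{diag}\boldsymbol\gamma)^{-1}\mathbf B$$

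is positive definite for all $\boldsymbol\gamma\succ\mathbf 0$. We call a criterion $\Phi$ *valid* if $Z\ge(2\pi)^{n/2}e^{-\Phi/2}$ for all values of its parameters, and we define

$$\operatorname{gap}(\Phi):=\log Z-\tfrac n2\log2\pi+\tfrac12\inf\Phi .$$

Two valid criteria serve as benchmarks. A super-Gaussian site satisfies $2\rho_i(s)=\inf_{\gamma>0}\,[s^2/\gamma-2\beta_is+h_i(\gamma)]$, which leads to the criterion of Nickisch and Seeger,

$$\phi_{\rm SG}(\mathbf u,\boldsymbol\gamma)=\log|\mathbf A|+\|\mathbf y-\mathbf{Xu}\|^2+\sum_i\big(s_i^2/\gamma_i-2\beta_is_i+h_i(\gamma_i)\big).$$

For strongly super-Gaussian sites that are twice continuously differentiable away from zero, they show that $h_i$ is convex exactly when $t_i$ is log-concave, and that $\phi_{\rm SG}$ is convex if all $h_i$ are. The Gaussian KL criterion is

$$\phi_{\rm KL}(\mathbf u,\mathbf V)=\operatorname{tr}\mathbf X^\top\mathbf{XV}-\log|\mathbf V|-n+\|\mathbf y-\mathbf{Xu}\|^2+2\sum_i\mathrm E_{\mathcal N(s_i,z_i(\mathbf V))}[\rho_i],$$

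where $z_i(\mathbf V):=\mathbf b_i^\top\mathbf V\mathbf b_i$. It satisfies $\inf\phi_{\rm KL}\le\inf\phi_{\rm SG}$ (Challis & Barber, 2013).

We also need the conjugate $g^*(\mathbf z):=\inf_{\boldsymbol\gamma\succ\mathbf 0}[\mathbf z^\top\boldsymbol\gamma^{-1}-\log|\mathbf A|]$, which appears in the double loop algorithm of Nickisch and Seeger. For $\mathbf z\succ\mathbf 0$, Lagrange duality with multipliers $\gamma_i^{-1}$ gives

$$-g^*(\mathbf z)=\inf\big\{\operatorname{tr}\mathbf X^\top\mathbf{XV}-\log|\mathbf V|-n:\ \mathbf V\succ\mathbf 0,\ \mathbf z(\mathbf V)\preceq\mathbf z\big\}.\tag{1}$$

Slater's condition holds because small $\mathbf V$ are strictly feasible.

### 2.1. The Convex Relaxation

Let $\mathcal S(s,z)$ be the set of densities $\nu$ on $\mathbb R$ with mean $s$ for which $\nu(x)e^{x^2/(2z)}$ is log-concave. We call its elements *beliefs*. It contains $\mathcal N(s,z)$ and all symmetric truncations of this Gaussian. With $\mathrm H$ denoting differential entropy, define the site terms

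$$f_i(s,z):=\inf_{\nu\in\mathcal S(s,z)}\Big(\mathrm E_\nu[\rho_i]+\tfrac12\log(2\pi ez)-\mathrm H[\nu]\Big),\tag{2}$$

$$k_i(s,\gamma):=\sup_{z>0}\big(2f_i(s,z)-z/\gamma\big).$$

Our relaxation is the minimization of

$$\psi(\mathbf u,\mathbf z):=-g^*(\mathbf z)+\|\mathbf y-\mathbf{Xu}\|^2+2\sum_if_i(s_i,z_i).$$

A coarser version has exactly the form of $\phi_{\rm SG}$:

$$\phi(\mathbf u,\boldsymbol\gamma):=\log|\mathbf A|+\|\mathbf y-\mathbf{Xu}\|^2+\sum_ik_i(s_i,\gamma_i).$$

**Theorem 1** *For every log-concave model, $\psi$ and $\phi$ are valid. Moreover,*

$$\psi(\mathbf u,\mathbf z(\mathbf V))\le\phi_{\rm KL}(\mathbf u,\mathbf V),\qquad\psi(\mathbf u,\mathbf z(\mathbf A^{-1}))\le\phi(\mathbf u,\boldsymbol\gamma),$$

*and $\phi\le\phi_{\rm SG}$ pointwise if the sites are super-Gaussian.*

The difficult part is validity. The usual argument by Jensen's inequality does not apply, since in general no distribution of $\mathbf u$ has the beliefs as its marginals.

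**Theorem 2** *If $t_i$ is log-concave, then $f_i$ is jointly convex in $(s,\log z)$ and $k_i$ is jointly convex in $(s,\log\gamma)$. Both are finite exactly when $s$ is interior to $\{t_i>0\}$. For every log-concave model, $\psi$ is convex in $(\mathbf u,\log\mathbf z)$ and $\phi$ is convex in $(\mathbf u,\log\boldsymbol\gamma)$.*

*Conversely, let $t_i$ be positive, continuous and bounded. If $f_i$ or $k_i$ is convex in these variables, then $t_i$ is log-concave.*

The equivalence between convex site terms and log-concave sites therefore holds without super-Gaussianity or differentiability, and for a tighter bound.

### 2.2. Accuracy of the Bound

Let $d:=q+\operatorname{rank}\mathbf X-n$, which counts the factors in excess of the number of variables. Then $0\le d\le q$. We read $d\log(q/d)$ as zero when $d=0$.

**Theorem 3** *For every log-concave model,*

$$\begin{aligned}
\text{(a)}\quad&\operatorname{gap}(\phi)\le\tfrac n2\log(1+q/n)+2n,\\
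\text{(b)}\quad&\operatorname{gap}(\psi)\le\tfrac n2\log\log(e+q/n)+2n,\\
\text{(c)}\quad&\operatorname{gap}(\psi)\le\tfrac d2\log(q/d)+3d.
\end{aligned}$$

These estimates do not depend on $\mathbf y$, on the conditioning of $\mathbf X$ and $\mathbf B$, or on the scales of the sites. The leading terms in (a) and (b) cannot be improved by any other choice of site terms.

**Theorem 4** *Consider models in which every site is the indicator of $[-1,1]$. Let $\tilde\phi$ and $\tilde\psi$ be obtained from $\phi$ and $\psi$ by replacing all $k_i$ by some function $K(s,\gamma)$ and all $f_i$ by some function $F(s,z)$. Suppose they are valid for all $\mathbf X,\mathbf y,\mathbf B$. Then for every $n$ and $q=rn$, with $r\ge2$ an integer, there is such a model with*

$$\operatorname{gap}(\tilde\phi)\ge\tfrac n2\log(q/n),\qquad\operatorname{gap}(\tilde\psi)\ge\tfrac n2\log\log(q/n)-1.1\,n.$$

### 2.3. Properties of the Relaxation

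Both criteria have $n+q$ variables, and they introduce no coupling beyond that of $\phi_{\rm SG}$. In particular, the majorization $\log|\mathbf A|\le\mathbf z^\top\boldsymbol\gamma^{-1}-g^*(\mathbf z)$, which is tight at $\mathbf z=\mathbf z(\mathbf A^{-1})$, gives a double loop descent method for $\phi$. Its inner problems are convex in $(\mathbf u,\log\boldsymbol\gamma)$ and contain no determinant.

The site term (2) is a minimization over univariate densities, and we have no closed form for it in general. It need not be solved exactly, because inserting any beliefs into $\psi$ gives a valid bound.

For an explicit instance, let $\xi_R$ be a standard normal variable conditioned on $[-R,R]$, and let $\delta(R):=\frac12\log2\pi e-\mathrm H[\xi_R]$. The site term

$$\mathrm E[\rho_i(s+\sqrt z\,\xi_R)]+\delta(R),\qquad R=2\sqrt{\log(e+q/n)},$$

requires one quadrature. It is convex in $(s,\sqrt z)$ and nondecreasing in $z$, hence convex in $(s,\log z)$. It already achieves Theorem 3(b), whose proof uses only these beliefs.

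## 3. Posterior Marginals in Sparse Models

In a sparse linear model, $\mathbf B=\mathbf I$ and $\mathbf X$ has $m\ll n$ rows, so $q=n$ and $d\le m$. In classification with $m$ cases and a factorizing log-concave prior on $n\gg m$ weights, $\mathbf X=\mathbf 0$, $q=n+m$ and $d=m$. In both settings, Theorem 3(c) shows that the error per variable vanishes as $m/n\to0$.

The beliefs are then accurate as well. Let $P_i$ be the true posterior marginal of $s_i$, and let $\mathrm{TV}\in[0,1]$ denote total variation distance.

**Theorem 5** *Consider a log-concave model. Let $\mathbf u$, $\mathbf z$ and beliefs $\nu_i\in\mathcal S(s_i,z_i)$, inserted into $\psi$, give a lower bound on $\log Z$ that is within $\varepsilon$ of the supremum of all such bounds. Then*

$$\sum_{i=1}^q\mathrm{TV}(\nu_i,P_i)^2\le d\log(q/d)+7d+\varepsilon .$$

For the Bayesian lasso, the average squared error of the marginals is thus at most $\frac mn(\log\frac nm+7)+\frac\varepsilon n$, for every design, every observation and every noise level.

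## 4. Related Work

Super-Gaussian bounding goes back to Jaakkola (1997), Girolami (2001) and Palmer et al. (2006). Its convexity is due to Nickisch and Seeger (2009). The journal treatment (Seeger & Nickisch, 2011) and the recent analysis of Roy et al. (2025) also assume super-Gaussian sites. The closest convex lower bound for general log-concave sites is that of Challis and Barber (2013), which corresponds to restricting (2) to $\nu=\mathcal N(s,z)$. Site-wise corrections of a Gaussian entropy are familiar from expectation propagation (Minka, 2001; Opper & Winther, 2005). There, the beliefs match the moments of the Gaussian marginals, and the result is not a bound in general. We impose a curvature condition instead.

The inequality behind Theorem 1 is a relative of the Gaussian correlation inequality (Šidák, 1967; Royen, 2014). The nearest work is the preprint arXiv:2612.29273, which proves that inequality for centered convex sets through an entropic formulation, using Föllmer processes driven by state-dependent couplings of Brownian motions. Our proof also uses such a coupling, and we claim no priority for this device. Correlation inequalities bound integrals against a given Gaussian measure. The version we need bounds a Lebesgue integral and retains the full entropy of a freely chosen Gaussian, which is why it contains the KL bound. The stochastic representation of entropy is taken from Lehec (2013) and Eldan and Mikulincer (2020).

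For volumes of polytopes, where all sites are indicators of half-lines, Barvinok and Rudelson (2021) give a formula with logarithmic error $O(d)$. In that special case it is sharper than Theorem 3(c) by a logarithmic factor. Like them, we bound $Z$ from above with the geometric Brascamp–Lieb inequality. Our convexity proof is a geometric-mean variant of displacement interpolation (McCann, 1997).

## 5. Examples

**One Bernoulli site.** Let $n=q=1$, $X=B=1$, $y=0$ and $t(s)=(1+e^{-\tau s})^{-1}$. By symmetry, $Z=\sqrt{\pi/2}$ for all $\tau>0$. Since $\rho(s)\ge\tau\max(-s,0)$,

$$\phi_{\rm KL}(u,V)\ge(u^2+V-\log V-1)+2\tau\,\mathrm E_{\mathcal N(u,V)}[\max(-s,0)].$$

The first term is nonnegative and has compact sublevel sets in $\mathbb R\times(0,\infty)$. The expectation is positive and continuous. Hence $\operatorname{gap}(\phi_{\rm SG})\ge\operatorname{gap}(\phi_{\rm KL})\to\infty$ as $\tau\to\infty$. By Theorem 3, the gaps of $\phi$ and $\psi$ stay below $2.4$.

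**Laplace prior.** Let $\mathbf B=\mathbf I$ and $t_i(s)=e^{-|s|}$, and let $\mathbf X$ observe the first $m$ coordinates. The other coordinates are independent Laplace variables, and the smallest KL divergence from a Gaussian to each is $\frac12-\log\frac\pi2>0.048$. Both earlier criteria therefore have a gap of at least $0.048(n-m)$. The gap of $\psi$ is at most $\frac m2\log\frac nm+3m$.

## 6. Discussion

Log-concavity of the sites suffices for a variational lower bound that is convex, is decoupled up to one log-determinant, and has an error bounded uniformly in the data. The bound is at least as tight as the super-Gaussian and Gaussian KL bounds on every model, and the improvement can be arbitrarily large.

Our results concern the relaxation itself. We do not prove a convergence rate for any solver, and the infimum need not be attained. The optimality in Theorem 4 is among site-wise criteria only. Finally, $z_i$ is just an upper bound on the variance of the belief $\nu_i$, so marginal uncertainty should be read from the beliefs.

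## Appendix

### Site Terms

We fix one site and omit its index. For a log-concave density $p$ on $\mathbb R$ with quantile function $T$, the *profile* is $J:=p\circ T$ on $(0,1)$. Then

$$T'=1/J,\qquad \mathrm H[p]=-\int_0^1\log J,\qquad(\log p)'\circ T=J'\ \text{ a.e.}$$

Profiles of log-concave densities are exactly the positive concave functions, and $J$ determines $p$ up to translation (Bobkov, 1996). The function $p(x)e^{x^2/(2z)}$ is log-concave if and only if $J'+T/z$ is nonincreasing, that is,

$$J''\le-1/(zJ)\quad\text{as measures on }(0,1).\tag{3}$$

We use the following comparison for quantile functions $T,\tilde T$ with equal means and convex lower semicontinuous $\rho$:

$$T'\le\tilde T'\quad\Longrightarrow\quad\int_0^1\rho(T)\le\int_0^1\rho(\tilde T).\tag{4}$$

For Lipschitz $\rho$, the difference of the integrals is at least $\int\rho'(T)(\tilde T-T)$. This is nonnegative because both factors are nondecreasing and the second has mean zero. A general $\rho$ is an increasing limit of Lipschitz convex functions.

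Two standard facts will be needed. A belief $\nu\in\mathcal S(s,z)$ has variance at most $z$ (Brascamp & Lieb, 1976), so its *entropy deficit* $\frac12\log(2\pi ez)-\mathrm H[\nu]$ is nonnegative. A log-concave density $p$ with variance $v$ is bounded by $v^{-1/2}$ (Lovász & Vempala, 2007, Lemma 5.5), so $2\mathrm H[p]\ge\log v$.

**Lemma 1** *For a log-concave site, $f(s,z)$ is nondecreasing in $z$. For every log-concave density $p$ with mean $s$ and variance $v$,*

$$f(s,z)\le\mathrm E_p[\rho]+\delta\big(\sqrt{v/(4z)}\big),\tag{5}$$

$$f(s,z)\le\mathrm E_p[\rho]-\mathrm H[p]+\tfrac12\log\big(2\pi e(z+4v)\big).\tag{6}$$

*Also, $\delta(R)\le5/(2R^2)$ for all $R>0$, and $\delta(R)\le0.63Re^{-R^2/2}$ for $R\ge2$.*

*Proof.* For $z'<z$, contracting a belief about its mean by the factor $\sqrt{z'/z}$ maps $\mathcal S(s,z)$ into $\mathcal S(s,z')$. This preserves the deficit and, by (4), does not increase $\mathrm E[\rho]$. Monotonicity follows.

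For (5), let $p_0$ be uniform on $[s-\sqrt v/2,s+\sqrt v/2]$. Since $p\le v^{-1/2}$, (4) gives $\mathrm E_{p_0}[\rho]\le\mathrm E_p[\rho]$. Let $\nu$ be $\mathcal N(s,z)$ conditioned on this interval. Both $\nu$ and $p_0$ are symmetric about $s$, and the distance from $s$ is stochastically smaller under $\nu$. As $\rho(s+x)+\rho(s-x)$ is nondecreasing in $x\ge0$, we get $\mathrm E_\nu[\rho]\le\mathrm E_{p_0}[\rho]$. The deficit of $\nu$ is the last term of (5).

For (6), let $T$ and $J$ belong to $p$, and put $S(a):=\int_a^1(T-s)\ge0$. Then $S''=-1/J$, and integration by parts gives $\int_0^1S/J=\int_0^1(T-s)^2=v$. The boundary terms vanish because they are bounded by tails of the last integral. The function $\tilde J:=J+S/z$ satisfies

$$\tilde J\ge J,\qquad\tilde J''\le-1/(zJ)\le-1/(z\tilde J).$$

By (3) and (4), it is the profile of some $\nu\in\mathcal S(s,z)$ with $\mathrm E_\nu[\rho]\le\mathrm E_p[\rho]$. Jensen's inequality gives $\mathrm H[\nu]\ge\mathrm H[p]-\log(1+v/z)$. Thus (6) holds with $(z+v)^2/z$ in place of $z+4v$. For $z\ge v$, this quantity is at most $z+3v$. For $z<v$, use $f(s,z)\le f(s,v)$.

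Finally, let $\varphi$ be the standard normal density and $\alpha(R):=\int_{-R}^R\varphi$. Direct integration gives

$$\delta(R)=-\log\alpha+R\varphi(R)/\alpha.$$

Comparing a square with its inscribed and circumscribed discs shows that

$$1-e^{-R^2/2}\le\alpha(R)^2\le1-e^{-R^2}.\tag{7}$$

Hence $-\log\alpha\le\frac12(e^{R^2/2}-1)^{-1}\le R^{-2}$. Moreover, $\alpha/(2\varphi(R))=\int_0^Re^{(R^2-x^2)/2}dx\ge R^3/3$. Together these give $\delta(R)\le5/(2R^2)$. For $R\ge2$, we have $\alpha\ge0.954$ and $1-\alpha\le2\varphi(R)/R\le R\varphi(R)/2$. With $-\log\alpha\le(1-\alpha)/\alpha$, this yields $\delta(R)\le\frac32R\varphi(R)/\alpha\le0.63Re^{-R^2/2}$. ∎

### Proof of Theorem 1

For a density $p$ on $\mathbb R^k$, write $\delta[p]:=\frac k2\log2\pi e-\mathrm H[p]$.

**Lemma 2** *Let $\mathbf e_i$ be finitely many unit vectors in $\mathbb R^n$, let $\rho_i$ be proper, convex and lower semicontinuous, and let $\nu_i\in\mathcal S(0,1)$. With $\rho(\mathbf x):=\sum_i\rho_i(\mathbf e_i^\top\mathbf x)$,*

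$$\log\int e^{-\rho(\mathbf x)}d\mathbf x\ \ge\ \tfrac n2\log2\pi e-\sum_i\big(\mathrm E_{\nu_i}[\rho_i]+\delta[\nu_i]\big).$$

The proof uses two published results. The first is Rotfel'd's inequality (Bhatia, 1997, Theorem IV.2.14). If $\chi:[0,\infty)\to[0,\infty)$ is concave with $\chi(0)=0$, then the sum of $\chi$ over the singular values of a square matrix is a subadditive function of that matrix.

The second is the Föllmer representation (Lehec, 2013; Eldan & Mikulincer, 2020, Section 2). Let $p$ be a centered log-concave density on $\mathbb R^k$, and let $\mathbf W$ be a Brownian motion on $[0,1]$ with natural filtration $\mathcal F_t$. There is an adapted process $\mathbf a_t$ with $\mathbf a_0=\mathbf 0$ and $\mathbf a_1\sim p$ such that, writing $\mathbf m_t:=\mathrm E[\mathbf a_1|\mathcal F_t]$:

1. $d\mathbf a_t=d\mathbf W_t+(1-t)^{-1}(\mathbf m_t-\mathbf a_t)\,dt$, and given $\mathcal F_t$, the density of $\mathbf a_1$ is proportional to $p(\mathbf x)\exp\big((\mathbf a_t^\top\mathbf x-t\|\mathbf x\|^2/2)/(1-t)\big)$.
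2. $d\mathbf m_t=\mathbf C_t\,d\mathbf W_t$, where $\mathbf C_t$ is symmetric and $\mathbf 0\preceq\mathbf C_t\preceq\mathbf I/t$. If $p(\mathbf x)e^{\|\mathbf x\|^2/2}$ is log-concave, then $\mathbf C_t\preceq\mathbf I$.
3. $\mathrm D[p\,\|\,\mathcal N(\mathbf 0,\mathbf I)]=\frac12\int_0^1(1-t)^{-1}\,\mathrm E\operatorname{tr}(\mathbf C_t-\mathbf I)^2\,dt$.

Since $\mathrm E\|\mathbf a_1\|^2=\int_0^1\mathrm E\operatorname{tr}\mathbf C_t^2\,dt$, property 3 is equivalent to

$$\delta[p]=\int_0^1\mathrm E\operatorname{tr}c_t(\mathbf C_t)\,dt,\qquad c_t(\theta):=\frac{(1-\theta)^2}{2(1-t)}+\frac{1-\theta^2}2.\tag{8}$$

The function $c_t$ is convex on $\mathbb R$, nonnegative on $[0,1]$ and zero at $1$. Its derivative is $c_t'(\theta)=-(1-t\theta)/(1-t)$.

*Proof of Lemma 2.* We first regularize. Add $n$ sites $\eta x_j^2/2$ with standard normal beliefs. This lowers the left side, and it lowers the right side by $n\eta/2$. Then replace each original $\rho_i$ by a Moreau envelope. The envelopes increase to $\rho_i$ and have a common affine minorant, so dominated convergence applies for fixed $\eta$. Letting $\eta\to0$ afterwards, we see that it suffices to treat the case where all $\rho_i'$ are Lipschitz and $\rho$ is strongly convex.

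*The posterior process.* Let $p\propto e^{-\rho}$ have mean $\bar{\mathbf x}$. Apply the Föllmer representation to the centered version of $p$, and put $\mathbf x:=\bar{\mathbf x}+\mathbf a_1\sim p$. Integration by parts in the conditional density of property 1 gives

$$\mathrm E[\nabla\rho(\mathbf x)|\mathcal F_t]=\frac{\mathbf a_t-t\mathbf m_t}{1-t}.$$

By Itô's formula, this square-integrable martingale equals $\int_0^t\mathbf G\,d\mathbf W$, where

$$\mathbf G_t:=\frac{\mathbf I-t\mathbf C_t}{1-t}=-c_t'(\mathbf C_t)\succeq\mathbf 0.$$

In particular, $\mathrm E[\nabla\rho(\mathbf x)^\top\mathbf x]=\int_0^1\mathrm E\operatorname{tr}\mathbf G_t\mathbf C_t\,dt$.

Each $Y_i:=\rho_i'(\mathbf e_i^\top\mathbf x)$ is square integrable, so it has an Itô representation $Y_i=\mathrm E[Y_i]+\int_0^1\boldsymbol\zeta_{i,t}^\top\,d\mathbf W_t$. As $\nabla\rho(\mathbf x)=\sum_iY_i\mathbf e_i$, uniqueness of this representation implies

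$$\mathbf G_t=\sum_i\mathbf e_i\boldsymbol\zeta_{i,t}^\top\quad\text{a.e.}\tag{9}$$

*Coupling the beliefs.* Define $dW^i_t:=\boldsymbol\zeta_{i,t}^\top\,d\mathbf W_t/\|\boldsymbol\zeta_{i,t}\|$, using a fixed unit vector where $\boldsymbol\zeta_{i,t}=\mathbf 0$. By Lévy's characterization, $W^i$ is a scalar Brownian motion. The Föllmer representation of $\nu_i$ driven by $W^i$ gives a variable $\omega_i=\int_0^1\theta_{i,t}\,dW_t^i\sim\nu_i$ with

$$0\le\theta_{i,t}\le1,\qquad\delta[\nu_i]=\int_0^1\mathrm E\,c_t(\theta_{i,t})\,dt,\qquad\mathrm E[Y_i\omega_i]=\int_0^1\mathrm E\big[\theta_{i,t}\|\boldsymbol\zeta_{i,t}\|\big]dt.$$

By convexity, $\rho_i(\omega_i)\ge\rho_i(\mathbf e_i^\top\mathbf x)+Y_i(\omega_i-\mathbf e_i^\top\mathbf x)$. Summing and taking expectations,

$$\sum_i\big(\mathrm E_{\nu_i}[\rho_i]+\delta[\nu_i]\big)\ge\mathrm E_p[\rho]+\int_0^1\mathrm E\Big[\sum_i\big(\theta_{i,t}\|\boldsymbol\zeta_{i,t}\|+c_t(\theta_{i,t})\big)-\operatorname{tr}\mathbf G_t\mathbf C_t\Big]dt.\tag{10}$$

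*The matrix inequality.* For $\kappa\ge0$, let $\chi_t(\kappa):=\min_{0\le\theta\le1}(\theta\kappa+c_t(\theta))$. This function is concave and nonnegative, with $\chi_t(0)=0$. If $\lambda_j$ are the eigenvalues of $\mathbf C_t$, the singular values of $\mathbf G_t$ are $\kappa_j=-c_t'(\lambda_j)$. Therefore

$$\sum_i\big(\theta_{i,t}\|\boldsymbol\zeta_{i,t}\|+c_t(\theta_{i,t})\big)\ge\sum_i\chi_t(\|\boldsymbol\zeta_{i,t}\|)\ge\sum_j\chi_t(\kappa_j)\ge\sum_j\big(\lambda_j\kappa_j+c_t(\lambda_j)\big).$$

The second step is Rotfel'd's inequality applied to (9). The third holds because $\lambda_j$ minimizes $\theta\kappa_j+c_t(\theta)$ over all of $\mathbb R$.

The bracket in (10) is thus at least $\operatorname{tr}c_t(\mathbf C_t)$. By (8), the right side of (10) is at least

$$\mathrm E_p[\rho]+\delta[p]=\tfrac n2\log2\pi e-\log\int e^{-\rho}.\qquad∎$$

To prove the theorem, fix $\mathbf u$ and $\mathbf V\succ\mathbf 0$, and substitute $\mathbf u+\mathbf V^{1/2}\mathbf x$ in the integral defining $Z$. Treat each nonzero row of $\mathbf X$ as a further quadratic site, whose belief is its marginal under $\mathcal N(\mathbf u,\mathbf V)$ and has deficit zero. Shift and rescale the argument of each site so that Lemma 2 applies. Optimizing over the other beliefs gives

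$$\log Z\ge\tfrac12\log|2\pi e\mathbf V|-\tfrac12\operatorname{tr}\mathbf X^\top\mathbf{XV}-\tfrac12\|\mathbf y-\mathbf{Xu}\|^2-\sum_if_i(s_i,z_i)\tag{11}$$

for $\mathbf z=\mathbf z(\mathbf V)$. By Lemma 1, this extends to all $\mathbf z\succeq\mathbf z(\mathbf V)$. Optimizing over $\mathbf V$ with (1) shows that $\psi$ is valid.

Inserting $\nu=\mathcal N(s,z)$ in (2) and using (1) gives the comparison with $\phi_{\rm KL}$. For $\mathbf z=\mathbf z(\mathbf A^{-1})$, inserting $\mathbf V=\mathbf A^{-1}$ in (1) gives $-g^*(\mathbf z)\le\log|\mathbf A|-\mathbf z^\top\boldsymbol\gamma^{-1}$. Hence $\psi(\mathbf u,\mathbf z)\le\phi(\mathbf u,\boldsymbol\gamma)$, and $\phi$ is valid as well. For a super-Gaussian site,

$$2f_i(s,z)\le2\mathrm E_{\mathcal N(s,z)}[\rho_i]\le(s^2+z)/\gamma-2\beta_is+h_i(\gamma),$$

which yields $\phi\le\phi_{\rm SG}$. ∎

### Proof of Theorem 2

If $s$ is not interior to the interval $\{t>0\}$, every density with mean $s$ puts mass where $\rho=\infty$, so $f=k=\infty$. If $s$ is interior, apply (6) with $p$ uniform on a short interval. This shows that $f$ is locally bounded above and grows at most logarithmically in $z$. Since $f(s,z)\ge\rho(s)$ by Jensen's inequality, both $f$ and $k$ are finite. For convexity of $f$, it therefore suffices to prove midpoint convexity.

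Let $\nu_j\in\mathcal S(s_j,z_j)$, $j=0,1$, have profiles $J_j$ and quantile functions $T_j$. Put

$$s:=(s_0+s_1)/2,\qquad z:=\sqrt{z_0z_1},\qquad J:=\sqrt{J_0J_1}.$$

The $J_j$ are positive and locally Lipschitz, with derivatives of locally bounded variation. The product rule gives, as measures,

$$\frac{J''}J=\frac12\Big(\frac{J_0''}{J_0}+\frac{J_1''}{J_1}\Big)-\frac14\Big(\frac{J_0'}{J_0}-\frac{J_1'}{J_1}\Big)^2\le-\frac12\Big(\frac1{z_0J_0^2}+\frac1{z_1J_1^2}\Big)\le-\frac1{zJ^2}.$$

By (3), $J$ is the profile of some $\nu\in\mathcal S(s,z)$. Its entropy is the average of $\mathrm H[\nu_0]$ and $\mathrm H[\nu_1]$, so its deficit is the average of their deficits. Moreover, $1/J\le(T_0'+T_1')/2$, so by (4),

$$\mathrm E_\nu[\rho]\le\int_0^1\rho\Big(\frac{T_0+T_1}2\Big)\le\tfrac12\big(\mathrm E_{\nu_0}[\rho]+\mathrm E_{\nu_1}[\rho]\big).$$

Thus $f$ is convex in $(s,\log z)$. The function $k(s,\gamma)=\sup_{w>0}(2f(s,w\gamma)-w)$ is then a supremum of functions convex in $(s,\log\gamma)$.

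By the Cauchy–Binet formula, $|\mathbf A|$ is a polynomial in $\boldsymbol\gamma^{-1}$ with nonnegative coefficients. So $\log|\mathbf A|$ is convex in $\log\boldsymbol\gamma$, as is also shown by Nickisch and Seeger (2009, Theorem 1). Consequently,

$$-g^*(\mathbf z)=\sup_{\mathbf w\succ\mathbf 0}\Big(\log\big|\mathbf X^\top\mathbf X+\mathbf B^\top\operatorname{diag}(w_i/z_i)\mathbf B\big|-\sum_iw_i\Big)$$

is convex in $\log\mathbf z$. The convexity of $\psi$ and $\phi$ follows.

For the converse, $\rho$ is continuous and bounded below. Beliefs have variance at most $z$ and nonnegative deficit, so Chebyshev's inequality gives $\liminf_{z\to0}f(s,z)\ge\rho(s)$. This also implies $k(s,\gamma)\ge2\rho(s)$. Conditioning $\mathcal N(s,z)$ on $[s-a,s+a]$ gives, for every $a>0$,

$$2f(s,z)\le2\max_{|x-s|\le a}\rho(x)+5z/a^2.$$

Hence $f(s,z)\to\rho(s)$ as $z\to0$, and $k(s,\gamma)\to2\rho(s)$ as $\gamma\to0$. Pointwise limits of convex functions are convex. ∎

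### Proof of Theorem 3

Let $L^*:=\frac n2\log2\pi-\frac12\inf\psi$, which is the supremum of the right side of (11). Let the posterior have mean $\bar{\mathbf u}$ and covariance $\boldsymbol\Sigma$. Its marginals $P_i$ are log-concave, with means $\bar s_i$ and variances $v_i=z_i(\boldsymbol\Sigma)$, and

$$\log Z=\mathrm H[P]-\tfrac12\operatorname{tr}\mathbf X^\top\mathbf X\boldsymbol\Sigma-\tfrac12\|\mathbf y-\mathbf X\bar{\mathbf u}\|^2-\sum_i\mathrm E_{P_i}[\rho_i].\tag{12}$$

In parts (a) and (b), we use $\mathrm H[P]\le\frac12\log|2\pi e\boldsymbol\Sigma|$.

*Part (a).* By Lemma 1, $2f_i(\bar s_i,z)\le2\mathrm E_{P_i}[\rho_i]+20z/v_i$ for all $z$. With $\gamma_i:=v_i/20$, we get $k_i(\bar s_i,\gamma_i)\le2\mathrm E_{P_i}[\rho_i]$. By (12),

$$2\operatorname{gap}(\phi)\le\log|\mathbf A\boldsymbol\Sigma|+n-\operatorname{tr}\mathbf X^\top\mathbf X\boldsymbol\Sigma.$$

For $c\ge1$, we have $\log|\mathbf A\boldsymbol\Sigma|\le n\log c-n+c^{-1}\operatorname{tr}\mathbf A\boldsymbol\Sigma$. Since $\operatorname{tr}\mathbf A\boldsymbol\Sigma=\operatorname{tr}\mathbf X^\top\mathbf X\boldsymbol\Sigma+20q$, it follows that $2\operatorname{gap}(\phi)\le n\log c+20q/c$. Take $c=20(1+q/n)$ and use $\log20<3$.

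*Part (b).* Let $\ell:=\log(e+q/n)\ge1$ and $R:=2\sqrt\ell$. Evaluate (11) at $\bar{\mathbf u}$, $\mathbf V=\boldsymbol\Sigma/(4R^2)\preceq\boldsymbol\Sigma$ and $\mathbf z=\mathbf z(\mathbf V)$. By (5) and (12),

$$\operatorname{gap}(\psi)\le n\log(2R)+q\,\delta(R).$$

Here $\delta(R)\le1.26\sqrt\ell\,e^{-2\ell}\le\frac12e^{-\ell}\le n/(2q)$. The gap is therefore at most $\frac n2\log\ell+n(\log4+\frac12)$, and $\log4+\frac12<2$.

*Part (c).* For $\boldsymbol\gamma\succ\mathbf 0$, let $\hat z_i:=z_i(\mathbf A^{-1})$ and $w_i:=\hat z_i/\gamma_i\in(0,1]$. Since $\sum_iw_i=n-\operatorname{tr}\mathbf X^\top\mathbf X\mathbf A^{-1}\ge n-\operatorname{rank}\mathbf X$,

$$\sum_i(1-w_i)\le d.\tag{13}$$

The entropic form of the geometric Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009) states that $\mathrm H[\mathbf x]\le\sum_jc_j\mathrm H[\mathbf e_j^\top\mathbf x]$ whenever the $\mathbf e_j$ are unit vectors, $c_j\ge0$, and $\sum_jc_j\mathbf e_j\mathbf e_j^\top=\mathbf I$.

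Let $Q$ be a log-concave density of $\mathbf u$ with covariance $\boldsymbol\Sigma_Q$ and site marginals $Q_i$. Apply the inequality to $\mathbf A^{1/2}\mathbf u$, using the normalized vectors $\mathbf A^{-1/2}\mathbf b_i$ with weights $w_i$. For each nonzero row $\mathbf x_j^\top$ of $\mathbf X$, also use the normalized vector $\mathbf A^{-1/2}\mathbf x_j$ with weight $c_j=\mathbf x_j^\top\mathbf A^{-1}\mathbf x_j$. These rows satisfy

$$c_j\big(\mathrm H[\mathbf x_j^\top\mathbf u]-\tfrac12\log(2\pi ec_j)\big)\le\frac{c_j}2\log\frac{\mathbf x_j^\top\boldsymbol\Sigma_Q\mathbf x_j}{c_j}\le\tfrac12\big(\mathbf x_j^\top\boldsymbol\Sigma_Q\mathbf x_j-c_j\big).$$

All the weights together sum to $n$, so we obtain

$$\mathrm H[Q]-\tfrac12\operatorname{tr}\mathbf X^\top\mathbf X\boldsymbol\Sigma_Q\le C_{\boldsymbol\gamma}+\sum_iw_i\mathrm H[Q_i],\tag{14}$$

where

$$C_{\boldsymbol\gamma}:=\tfrac12\log|2\pi e\mathbf A^{-1}|-\tfrac12\operatorname{tr}\mathbf X^\top\mathbf X\mathbf A^{-1}-\tfrac12\sum_iw_i\log(2\pi e\hat z_i).$$

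For any $\mathbf u$ and densities $p_i$ with means $s_i=\mathbf b_i^\top\mathbf u$, define

$$U_{\boldsymbol\gamma}(\mathbf u,(p_i)):=C_{\boldsymbol\gamma}-\tfrac12\|\mathbf y-\mathbf{Xu}\|^2+\sum_i\big(w_i\mathrm H[p_i]-\mathrm E_{p_i}[\rho_i]\big).$$

By (12) and (14),

$$\log Z\le U_{\boldsymbol\gamma}(\bar{\mathbf u},(P_i))\quad\text{for all }\boldsymbol\gamma\succ\mathbf 0.\tag{15}$$

Now let the $p_i$ be any log-concave densities with means $s_i$, variances $\tilde v_i$ and finite $\mathrm E_{p_i}[\rho_i]$. Choose $\gamma_i=\lambda\tilde v_i$ with $\lambda\ge1$, so that $\hat z_i=\lambda w_i\tilde v_i$. Evaluating (11) at $\mathbf V=\mathbf A^{-1}$ and $\mathbf z=\hat{\mathbf z}$, and using (6), we find

$$2(U_{\boldsymbol\gamma}-L^*)\le\sum_i\Big[(1-w_i)\big(\log(2\pi e\lambda\tilde v_i)-2\mathrm H[p_i]\big)-w_i\log w_i+\log(w_i+4/\lambda)\Big].$$

We have $2\mathrm H[p_i]\ge\log\tilde v_i$, $-w\log w\le1-w$, and $\log(w+4/\lambda)\le w-1+4/\lambda$. Together with (13), these give

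$$U_{\boldsymbol\gamma}(\mathbf u,(p_i))\le L^*+\Delta_\lambda,\qquad\Delta_\lambda:=\tfrac d2\log(2\pi e\lambda)+2q/\lambda.\tag{16}$$

Taking $\lambda=4q/d$, or $\lambda\to\infty$ if $d=0$, shows that

$$\inf_{\lambda\ge1}\Delta_\lambda\le\tfrac d2\log(8\pi e^2q/d)\le\tfrac d2\log(q/d)+3d.\tag{17}$$

Part (c) follows from (15)–(17) with $p_i=P_i$. ∎

### Proof of Theorem 4

We first draw consequences from validity on models with $n=q=1$ and $B=1$, evaluated at $u=s$.

- For $X=y=0$, we have $Z=2$, which forces $e^{-K(s,\gamma)}\le2/(\pi\gamma)$.
- For $y=Xs$, we have $Z\le\sqrt{2\pi}/X$. Letting $X\to\infty$ forces $K(s,\gamma)\ge0$.
- For $X=z^{-1/2}$ and $y=Xs$, we have $g^*(z)=\log z$ and $Z\le\sqrt{2\pi z}\,\alpha(z^{-1/2})$. By (7), this forces $e^{-2F(s,z)}\le1-e^{-1/z}$.

Now let $\mathbf X=\mathbf 0$ and $\mathbf y=\mathbf 0$, and let $\mathbf B$ consist of $r$ copies of $\mathbf I$. Then $Z=2^n$. Both lower bounds on $Z$ are products of one factor per coordinate, and we bound the square of such a factor.

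For $\tilde\phi$, let $a_i:=e^{-K(s_i,\gamma_i)}\le1$ for the $r$ sites of the coordinate. We may assume that all $a_i$ are positive, since otherwise the factor vanishes. The squared factor is

$$\frac{2\pi\prod_ia_i}{\sum_i\gamma_i^{-1}}\le\frac{4\prod_ia_i}{\sum_ia_i}\le\frac4r.$$

This gives a gap of at least $\frac12\log r$ per coordinate.

For $\tilde\psi$, let $1/x$ be the smallest $z_i$ among the sites of the coordinate. By (1), the squared factor is at most $2\pi e\,(1-e^{-x})^r/x$. If $x\ge\frac12\log r$, then $(1-e^{-x})^r/x\le2/\log r$. Otherwise,

$$\frac{(1-e^{-x})^r}x\le(1-r^{-1/2})^{r-1}\le e^{-(\sqrt r-1/\sqrt r)}\le\frac1r\le\frac2{\log r}.$$

The gap per coordinate is therefore at least $\frac12\log\log r-\frac12\log\pi e$, and $\frac12\log\pi e<1.1$. ∎

### Proof of Theorem 5

We keep the notation from the proof of Theorem 3. Apply (14) to $Q=\mathcal N(\mathbf u,\mathbf V)$ with $\mathbf z(\mathbf V)\preceq\mathbf z$, so that $\mathrm H[Q_i]\le\frac12\log(2\pi ez_i)$. Deficits are nonnegative and $w_i\le1$, hence

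$$w_i\mathrm H[Q_i]+\mathrm H[\nu_i]-\tfrac12\log(2\pi ez_i)\le w_i\mathrm H[\nu_i].$$

The right side of (11), with the beliefs $\nu_i$ inserted, is thus at most $U_{\boldsymbol\gamma}(\mathbf u,(\nu_i))$. Taking the supremum over $\mathbf V$ gives

$$L^*-\varepsilon\le U_{\boldsymbol\gamma}(\mathbf u,(\nu_i))\quad\text{for all }\boldsymbol\gamma\succ\mathbf 0.\tag{18}$$

Let $M_i:=(P_i+\nu_i)/2$. By Pinsker's inequality,

$$\mathrm H[M_i]-\tfrac12\big(\mathrm H[P_i]+\mathrm H[\nu_i]\big)=\tfrac12\big(\mathrm D[P_i\|M_i]+\mathrm D[\nu_i\|M_i]\big)\ge\tfrac12\mathrm{TV}(\nu_i,P_i)^2.$$

The mixture $M_i$ need not be log-concave, so we pass to its log-concave projection $p_i$, the maximizer of $\mathrm E_{M_i}[\log p]$ over log-concave densities $p$. It exists, and $\mathrm E_{M_i}[h]\le\mathrm E_{p_i}[h]$ whenever $\log p_i+\eta h$ is concave for all small $\eta>0$ (Dümbgen et al., 2011, Theorem 2.2 and Remark 2.3). Concave choices of $h$ show that $p_i$ has the same mean as $M_i$ and that $\mathrm E_{p_i}[\rho_i]\le\mathrm E_{M_i}[\rho_i]$. The choices $h=\pm\log p_i$ show that $\mathrm H[p_i]=-\mathrm E_{M_i}[\log p_i]\ge\mathrm H[M_i]$.

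Apply (16) to these $p_i$ and $\mathbf u':=(\bar{\mathbf u}+\mathbf u)/2$. For the resulting $\boldsymbol\gamma$, convexity of $\|\mathbf y-\mathbf{Xu}\|^2$ gives

$$\begin{aligned}
L^*+\Delta_\lambda&\ge U_{\boldsymbol\gamma}(\mathbf u',(p_i))\ge U_{\boldsymbol\gamma}(\mathbf u',(M_i))\\
&\ge\tfrac12U_{\boldsymbol\gamma}(\bar{\mathbf u},(P_i))+\tfrac12U_{\boldsymbol\gamma}(\mathbf u,(\nu_i))+\tfrac12\sum_iw_i\mathrm{TV}(\nu_i,P_i)^2.
\end{aligned}$$

By (15), (18) and $\log Z\ge L^*$, the first two terms on the last line sum to at least $L^*-\varepsilon/2$. Hence $\sum_iw_i\mathrm{TV}(\nu_i,P_i)^2\le2\Delta_\lambda+\varepsilon$. By (13), removing the weights adds at most $d$. The claim now follows from (17). ∎
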